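# COMPLETE DICTIONARY UPDATE UNDER RANDOM PATTERN ERRORS VIA SIGNED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the sparsity pattern is known exactly, a complete dictionary in $\mathbb R^m$ can be recovered by linear least squares, but one wrongly declared zero can destroy the solution. This paper shows that exact recovery remains possible in polynomial time when the entries of the pattern are flipped independently with any fixed probability below $1/2$. The dictionary is any invertible matrix, and neither the positions nor the values of the coefficients need be random. A total of $O(m\log m)$ samples suffices under two conditions. The error-free problem must keep a unique solution whenever a small constant fraction of the samples is deleted, and either the dynamic range of the coefficients or the condition number of these reduced problems must be polynomial in $m$.

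The main tool is a one-pass least squares recursion with signed weights. For arbitrary data, it selects samples whose expected Gram matrix is dominated by a multiple of the Gram matrix of the true zeros, plus a ridge term. For flip probabilities between $1/4$ and $1/2$ and a small ridge, the number of true zeros that it misses is minimax optimal up to a constant factor. Under further stated conditions, the method also handles very sparse samples, data-dependent error probabilities and noisy data.

***Index Terms*—** Dictionary learning, dictionary update, label noise, linear least squares, robust subspace recovery

## 1. INTRODUCTION

Dictionary learning seeks a factorization $Y=DX$ of $n$ training samples in which $X$ is sparse. Standard algorithms alternate between sparse coding and dictionary update [1–3]. In K-SVD [2] and SimCO [3], the update stage receives an estimated sparsity pattern and fits both factors to it.

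Yu, Dai, Cvetković and Zhu [4, 5], building on [6], observed that for a complete dictionary this bilinear problem is linear in $D^{-1}$. They derived necessary sample sizes of order $m$ for an exact pattern. For patterns with errors they proposed a total least squares iteration, which performs well in simulations but comes with no recovery guarantee. The linear formulation needs no statistical model for $X$, whereas recovery guarantees such as [7–9], which use no pattern, assume random coefficients. This raises the question of whether pattern errors can be tolerated while keeping exactness, a nearly linear sample size and deterministic coefficients.

For each row of $D^{-1}$, the task is to find a hyperplane from noisy labels saying which samples lie on it. Existing methods fall into two groups.

The first group treats the wrongly declared zeros as outliers. When specialized to hyperplanes, the worst-case guarantees for robust subspace recovery in [10, 11] require an outlier fraction of $O(1/m)$. Constant fractions are handled under geometric or distributional assumptions on the data [12–14].

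The second group learns a halfspace from noisy labels [15–17], which applies here after lifting each sample $y$ to $yy^T$. These methods run in polynomial time and are distribution-free. However, the lift has dimension $m(m+1)/2$, so a sample bound obtained from them as a black box is at least of order $m^2$. A purely algebraic method is also unlikely, because over $\mathbb F_2$ the same task is learning parity with noise [18].

This paper answers the question for independent pattern errors, a model also used for optimization with noisy predictions [19]. The contributions are the following.

1) A one-pass algorithm repairs a corrupted pattern for arbitrary data (Theorem 1).

2) A complete dictionary is recovered exactly from deterministic coefficients whose zero sets are sufficiently redundant (Theorem 2). With flip probability $\eta<1/2$, a constant fraction of redundant samples, and polynomial dynamic range or conditioning, the sample size is $m/(1-2\eta)^2$ times a logarithm.

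3) For independent samples from any law satisfying an expansion condition and a dynamic range bound, exact recovery extends to very sparse coefficients. When the coefficients are sparse enough, the error probabilities may depend on the sample, subject to any fixed bound below $1/2$ (Theorem 3).

4) For noisy data and well-conditioned zero sets, an error bound of the same form as for the true pattern holds (Theorem 4). For flip probabilities in $[1/4,1/2)$ and a small ridge, Theorem 1 is optimal up to a constant factor (Theorem 5).

The algorithm draws on known ingredients. Centering noisy labels is standard [20]. The rank-one update is a space dilation in the sense of Shor [21]. Determinant arguments that count samples of large leverage appear in outlier removal [22] and online row sampling [23]. The new step is to let the noisy label choose the sign of the dilation. Positive definiteness then controls the wrongly accepted samples, and the determinant controls the wrongly rejected ones.

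## 2. DICTIONARY UPDATE WITH AN INEXACT SPARSITY PATTERN

Let $Y=[y_1,\dots,y_n]=D_0X_0$, where $D_0\in\mathbb R^{m\times m}$ is invertible and $m\ge2$. A tall dictionary with independent atoms reduces to this case when $X_0$ has full row rank, by working in the column span of $Y$. As in [4], *exact recovery* means finding $D_0$ up to a nonzero scaling of each atom.

Fix a row $h^T$ of $D_0^{-1}$. Then $x^T=h^TY$ is the corresponding row of $X_0$, and $Z=\{t:x_t=0\}$ is its *zero set*. For $U\subseteq[n]$, let $Y_U$ be the submatrix with columns in $U$, and write
$$G_U=Y_UY_U^T,\qquad G=YY^T .$$
If $Z$ is known and $Y_Z$ has rank $m-1$, the equation $G_Zh=0$ determines $h$ up to scale. This is the method of [4], written one row at a time.

Here $Z$ is unknown. One observes flags $b_1,\dots,b_n\in\{0,1\}$, where $b_t=1$ declares that $t\notin Z$.

**Definition 1** (Pattern Errors)**.** Let $0<\gamma\le p\le1$ and $\rho\ge0$. The flags follow the $(p,\gamma,\rho)$ model if, given $Y$ and $Z$, they are independent and
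$$
\begin{aligned}
p\le \mathbb E b_t&\le p+\rho && (t\notin Z),\\
p-\gamma-\rho\le \mathbb E b_t&\le p-\gamma && (t\in Z).
\end{aligned}\tag{1}
$$
A pattern follows the model if each of its rows does.

Thus $\gamma$ is the advantage over a blind guess, and $\rho$ measures how much the error probabilities may vary. Flipping every entry with probability $\eta<1/2$ gives the parameters $(1-\eta,1-2\eta,0)$. Flipping entries with arbitrary data-dependent probabilities at most $\eta$ gives $(1-\eta,1-2\eta,\eta)$.

The condition $\gamma>0$ is needed. If $Y$ consists of many copies of $(1,0)^T$, $(0,1)^T$ and $(1,1)^T$, any two of these vectors form an equally good dictionary. With $\gamma=0$ the flags need not distinguish them.

Throughout, $C$ denotes an absolute constant that may change from line to line. Running times count real arithmetic operations, and any eigenvalue computations are listed separately. The parameters in each theorem are given to the algorithm unless stated otherwise.

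## 3. PATTERN REPAIR VIA SIGNED LEAST SQUARES

In this section $Y\in\mathbb R^{m\times n}$ is any matrix of rank $m$, and $Z$ is any subset of $[n]$. No factorization is assumed.

**Algorithm 1.** The parameters are $0<\alpha\le\gamma/6$ and $\lambda>0$. Set $\tau=\alpha^2\lambda$ and $A_0=G$. For $t=1,\dots,n$, compute
$$
\ell_t=y_t^TA_{t-1}^{-1}y_t,\qquad w_t=\max(\ell_t,\tau),\qquad s_t=p-\alpha-b_t,
$$
$$
A_t=A_{t-1}+\alpha s_t\,\frac{y_ty_t^T}{w_t}.\tag{2}
$$
Return the set $S=\{t:\ell_t\le\tau\}$ of *accepted* samples.

A declared zero is added to $A_t$ and a declared nonzero is subtracted from it. The decision to accept a sample is made before its own flag is read. Updating $A_t^{-1}$ by the Sherman–Morrison formula gives a total cost of $O(nm^2)$.

**Theorem 1** (Pattern Repair)**.** *Suppose that the flags follow the $(p,\gamma,\rho)$ model and that $n-|Z|\le k$. Put $K=(\gamma+\rho)/\alpha$. Then*
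$$
\mathbb E\,G_S\preceq K\,G_Z+\lambda G.\tag{3}
$$
*Moreover, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$
|Z\setminus S|\le\frac{1}{\gamma-3\alpha}\left[(\rho+3\alpha)k+\frac{m\log\left(1+\frac1{\alpha\lambda}\right)+\log\frac1\varepsilon}{\alpha}\right].\tag{4}
$$

*Proof.* We have $|s_t|\le1$. If $A_{t-1}\succ0$, the Cauchy–Schwarz inequality gives $y_ty_t^T\preceq\ell_tA_{t-1}\preceq w_tA_{t-1}$. Hence $A_t\succeq(1-\alpha)A_{t-1}$, and every $A_t$ is positive definite. By (1),
$$
\begin{aligned}
-\alpha-\rho\le\mathbb Es_t&\le-\alpha&&(t\notin Z),\\
\gamma-\alpha\le\mathbb Es_t&\le\gamma+\rho-\alpha&&(t\in Z).
\end{aligned}\tag{5}
$$
The numbers $\ell_t$ and $w_t$ depend only on $b_1,\dots,b_{t-1}$, so they are independent of $s_t$.

To prove (3), note that $0<1/w_t\le1/\tau$, with equality on the right when $t\in S$. Taking expectations in (2) and using (5),
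$$
\begin{aligned}
0\preceq\mathbb EA_n&=G+\alpha\sum_t\mathbb E[s_t]\,\mathbb E[1/w_t]\,y_ty_t^T\\
&\preceq G+\frac{\alpha(\gamma+\rho-\alpha)}{\tau}G_Z-\frac{\alpha^2}{\tau}\,\mathbb EG_{S\setminus Z}.
\end{aligned}
$$
Thus $\mathbb EG_{S\setminus Z}\preceq\lambda G+(K-1)G_Z$. Adding $G_{S\cap Z}\preceq G_Z$ gives (3).

To prove (4), put $u_t=\ell_t/w_t\in[0,1]$. By the matrix determinant lemma, $\det A_t=(1+\alpha s_tu_t)\det A_{t-1}$. Also $A_n\preceq(1+\alpha/\tau)G$. Therefore
$$
\prod_{t=1}^n(1+\alpha s_tu_t)\le\Big(1+\frac1{\alpha\lambda}\Big)^m.\tag{6}
$$
For $|z|\le1/2$ one has $(1+z)^{-1}\le1-z+2z^2$. Since $s_t^2u_t^2\le u_t$,
$$
\mathbb E\big[(1+\alpha s_tu_t)^{-1}\,\big|\,b_1,\dots,b_{t-1}\big]\le\exp\big(-\alpha u_t(\mathbb Es_t-2\alpha)\big).
$$
By successive conditioning,
$$
\mathbb E\prod_{t=1}^n\frac{\exp\big(\alpha u_t(\mathbb Es_t-2\alpha)\big)}{1+\alpha s_tu_t}\le1 .
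$$
Markov's inequality and (6) now show that, with probability at least $1-\varepsilon$,
$$
\alpha\sum_tu_t(\mathbb Es_t-2\alpha)\le m\log\Big(1+\frac1{\alpha\lambda}\Big)+\log\frac1\varepsilon .
$$
By (5), the terms of the sum with $t\in Z$ are nonnegative. Those with $t\in Z\setminus S$ have $u_t=1$ and are at least $\gamma-3\alpha$. Each term with $t\notin Z$ is at least $-(\rho+3\alpha)$. Rearranging gives (4). ∎

The ridge $\lambda$ enters (3) linearly and (4) only logarithmically. If $G_Zh=0$, then $\mathbb E\|Y_S^Th\|^2\le\lambda\|Y^Th\|^2$. The energy of the wrongly accepted coefficients can therefore be made polynomially small at the price of a logarithm.

The next lemma turns this into a bound for the least squares solution. For $U\subseteq[n]$, let $\sigma(U)\in[0,1]$ be the second smallest eigenvalue of $G^{-1/2}G_UG^{-1/2}$. It is nondecreasing in $U$. When $Y=D_0X_0$ it depends only on $X_0$, and $1/\sigma(Z)$ measures the conditioning of the error-free problem.

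**Lemma 1.** *Let $S\subseteq T\subseteq[n]$ with $G_T\succ0$, and let $\hat h$ minimize $v^TG_Sv$ subject to $v^TG_Tv=1$. For every $h\ne0$,*
$$
\sigma(S)\,\sin^2\angle\big(Y_T^T\hat h,\,Y_T^Th\big)\le\frac{h^TG_Sh}{h^TG_Th}.
$$

*Proof.* Let $B=G_T^{-1/2}G_SG_T^{-1/2}$. Since $G_T\preceq G$, the Courant–Fischer theorem shows that the second smallest eigenvalue of $B$ is at least $\sigma(S)$. The vector $G_T^{1/2}\hat h$ is a bottom eigenvector of $B\succeq0$. Expanding $G_T^{1/2}h$ in an eigenbasis proves the inequality for the angle between these two vectors. The isometry $Y_T^TG_T^{-1/2}$ preserves that angle. ∎

## 4. EXACT DICTIONARY RECOVERY

### 4.1. Deterministic Coefficients

**Theorem 2** (Exact Recovery for Deterministic Coefficients)**.** *Let $Y=D_0X_0$ have rank $m$, and let each row of $X_0$ have at most $k\le n$ nonzero entries. Suppose that the observed pattern follows the $(p,\gamma,\rho)$ model. For $\mu,\varepsilon\in(0,1)$, put*
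$$
L=\log\frac{n}{\gamma\mu\varepsilon},\qquad
\Delta=\frac{\rho k}{\gamma}+C\,\frac{(\gamma+\rho)\sqrt{kmL}+mL}{\gamma^2},\tag{7}
$$
*where $C$ is sufficiently large. Assume that each row $x$ of $X_0$, with zero set $Z$, satisfies at least one of the following.*

*(A) The matrix $Y_{Z'}$ has rank $m-1$ for every $Z'\subseteq Z$ with $|Z\setminus Z'|\le\Delta$, and every nonzero entry of $x$ satisfies $x_t^2\ge\mu\|x\|^2$.*

*(B) The bound $\sigma(Z')\ge\mu$ holds for every $Z'\subseteq Z$ with $|Z\setminus Z'|\le\Delta$.*

*Then Algorithm 2 below, applied to every row, recovers $D_0$ exactly with probability at least $1-\varepsilon$. A row satisfying (A) costs $O(nm^2)$ operations. Any row costs at most $O(n^2m^2)$ operations and $n$ symmetric eigenproblems of order $m$.*

Neither condition involves $D_0$. Condition (A) allows arbitrarily ill-conditioned zero sets, and (B) allows arbitrarily small nonzero coefficients.

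**Algorithm 2.** Set
$$
\varepsilon'=\frac{\varepsilon}{2mn},\qquad\lambda=\frac{\varepsilon'\mu}{18n^3},\qquad\alpha=\min\Big\{\frac\gamma6,\sqrt{\frac{mL}{k}}\Big\}.
$$
Start from $T=[n]$ and repeat the following steps.

1. If $Y_T$ has rank below $m$, return a nonzero vector orthogonal to its columns.
2. Run Algorithm 1 on the samples in $T$, in their original order, to obtain $S$. If $Y_S$ has rank below $m$, return a nonzero vector orthogonal to its columns.
3. Compute $\hat h$ as in Lemma 1. Sort the numbers $|\hat h^Ty_t|$, $t\in T$, together with $0$. Find a widest gap between consecutive numbers, and delete from $T$ all samples above it.

The same flags are used in every repetition. This is harmless because, with high probability, $T$ stays within a short list of sets that does not depend on the flags. The idea is related to replicable data reuse [24].

*Proof of Theorem 2.* Fix a row. Call $\{t:|x_t|\le a\}$, for $a\ge0$, a *level set*. Under either condition, the columns of $Y_Z$ span $h^\perp$. There are at most $n$ level sets $T\ne Z$, and $Y_T$ has rank $m$ for each of them.

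Apply Theorem 1 to each of these fixed sets, with failure probability $\varepsilon'$. Since $1/\alpha\le6/\gamma+\sqrt n$, we have
$$M:=m\log\big(1+1/(\alpha\lambda)\big)+\log(1/\varepsilon')\le CmL.$$
Also $(\gamma-3\alpha)^{-1}\le\gamma^{-1}(1+6\alpha/\gamma)\le2/\gamma$. Hence the right side of (4) is at most
$$
\frac{\rho k}{\gamma}+\frac{6(\gamma+\rho)\alpha k}{\gamma^2}+\frac{2M}{\alpha\gamma}\le\Delta .
$$
Next, (3) and $G_Zh=0$ give $\mathbb E\|x_S\|^2\le\lambda\|x_T\|^2$. Apply Markov's inequality and take a union bound over all rows and level sets. With probability at least $1-\varepsilon$, all these runs satisfy
$$
|Z\setminus S|\le\Delta,\qquad\|x_S\|^2\le\frac{\mu}{18n^3}\|x_T\|^2.\tag{8}
$$
Assume (8) from now on.

Under (A), consider the first run, in which $T=[n]$. The second inequality in (8) forces $S\subseteq Z$. The first then shows that $Y_S$ has rank $m-1$. So Step 2 returns a multiple of $h$.

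Under (B), we show by induction that $T$ is always a level set and that any returned vector is a multiple of $h$. If $T=Z$, Step 1 returns such a vector. Otherwise $\sigma(S\cap Z)\ge\mu$, so the columns of $Y_{S\cap Z}$ span $h^\perp$. Any vector returned in Step 2 is therefore a multiple of $h$.

Suppose that Step 3 is reached. The vector $\hat x=Y_T^T\hat h$ has unit norm, and Lemma 1 and (8) give $\sin^2\angle(\hat x,x_T)\le1/(18n^3)$. For a suitable sign of $\hat h$, it follows that
$$
\Big\|\hat x-\frac{x_T}{\|x_T\|}\Big\|\le\frac{n^{-3/2}}{3}.\tag{9}
$$
The largest entry of $\hat x$ has magnitude at least $n^{-1/2}$, so the widest gap is at least $n^{-3/2}$. By (9), each deleted index has $x_t\ne0$ and a strictly larger $|x_t|$ than each retained index. The new $T$ is thus a strictly smaller level set.

The algorithm stops after at most $n$ deletion steps. All rows of $D_0^{-1}$ are then known up to scale, and inversion gives $D_0$. ∎

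The rank condition has a simple combinatorial form. Let $\Omega_i$ be the support of row $i$ of $X_0$. Even with an exact pattern, unique recovery requires $|\Omega_j\setminus\Omega_i|\ge1$ for all $i\ne j$ [5, Proposition 2]. A quantitative version of this condition is sufficient in the presence of errors.

**Corollary 1** (Arbitrary Separated Patterns)**.** *Fix any true pattern with $|\Omega_j\setminus\Omega_i|\ge\delta n$ for all $i\ne j$. Suppose that the observed pattern follows the $(p,\gamma,\rho)$ model with $\rho\le\delta\gamma/2$, and that*
$$
n\ge\frac{Cm}{\delta^2\gamma^2}\log\frac{n}{\gamma\mu\varepsilon}.
$$
*Consider values on this pattern such that every nonzero entry of every row $x$ satisfies $x_t^2\ge\mu\|x\|^2$. For Lebesgue-almost all such values and every invertible $D_0$, recovery is exact with probability at least $1-\varepsilon$.*

*Proof.* With $k=n$, (7) gives $\Delta+m\le\delta n$. Delete at most $\Delta$ columns from the zero set of row $i$. Every other row keeps at least $m$ nonzero entries in the remaining columns of that set. These $m-1$ rows can therefore be matched greedily to distinct columns, and the corresponding minor is a nonzero polynomial in the values. There are finitely many such minors, so the rank condition in (A) holds for almost all values. Since row $i$ is nonzero, $Y$ then has rank $m$. ∎

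For fixed $\delta$ and $\gamma$, and for $1/\mu$ and $1/\varepsilon$ polynomial in $m$, the sample size is $O(m\log m)$. At least $m$ samples are needed even without errors.

**Remark 1** (Unknown Error Rate)**.** Suppose that all entries are flipped with one unknown probability $\eta\le(1-\gamma)/2$. Assume the conditions of Theorem 2 on $X_0$ with $\rho=\gamma/n$. Run Algorithm 2 with parameters $(p,2p-1,\rho)$ for each $p\le1$ of the form $(1+\gamma)/2+j\rho$, $j\ge0$. One of these models is valid, so $h$ is among the outputs, up to scale.

Keep the outputs $v$ for which $v^\perp$ is spanned by samples. Choose the one for which the support of $Y^Tv$ is closest to the flags in Hamming distance. There are at most $n^m$ hyperplanes spanned by samples, and by (A) or (B) each wrong one misses more than $\Delta$ samples of $Z$. By Hoeffding's inequality [25], a wrong choice occurs in some row with probability at most $mn^me^{-\gamma^2\Delta/2}\le\varepsilon$. Recovery is therefore exact with probability at least $1-2\varepsilon$.

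### 4.2. Independent Samples with Sparse Coefficients

Theorem 2 asks every pair of rows to differ in at least $mL$ places, which is wasteful when the rows are very sparse. This can be avoided by removing the span of the accepted samples and repeating in the smaller space.

**Definition 2** (Expansion)**.** Let $\theta,\delta\in(0,1]$. A random vector $\xi\in\mathbb R^m$ is $(\theta,\delta)$-expanding if, for every $i$, one has $\mathbb P(\xi_i\ne0)\le\theta$ and
$$
\mathbb P(\xi_i=0,\ \xi\notin V)\ge\delta\min(1,r\theta)
$$
for every subspace $V$ of codimension $r\ge1$ in the hyperplane $\{v:v_i=0\}$.

The coordinates of $\xi$ may be dependent, and no moments are assumed.

**Theorem 3** (Exact Recovery for Expanding Laws)**.** *Suppose that the columns of $X_0$, each paired with its column of flags, are i.i.d. Assume that the columns are $(\theta,\delta)$-expanding and that the pattern follows the $(p,\gamma,\rho)$ model. For $\mu,\varepsilon\in(0,1)$, put*
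$$
r_0=\max\Big\{1,\frac{128\rho}{\delta\gamma}\Big\},\qquad L=\log\frac n{\delta\gamma\mu\varepsilon}.
$$
*Let $\mathcal E$ be the event that every nonzero entry of every row $x$ satisfies $x_t^2\ge\mu\|x\|^2$. If $r_0\theta\le1$ and*
$$
n\ge\frac{CL}{\delta^2\gamma^2}\Big(m+\frac{r_0+\log m}{\theta}\Big),\tag{10}
$$
*then any invertible $D_0$ can be recovered exactly in $n^{O(r_0)}$ operations, with failure probability at most $\varepsilon+\mathbb P(\mathcal E^c)$.*

*Proof.* Fix a row and let $W=h^\perp$. Set $\alpha=\delta\gamma/128$, $\varepsilon'=\varepsilon/(6m^2)$ and $\lambda=\varepsilon'\mu/2$. The algorithm works in rounds on disjoint batches. Let $V_j$ be the span of the samples accepted before round $j$, with $V_0=\{0\}$. We maintain the invariant
$$
V_j\subseteq W,\qquad\dim W-\dim V_j\le m/2^j.\tag{11}
$$

*Halving rounds.* For $j=0,\dots,\lfloor\log_2m\rfloor$, let $r=\lfloor m/2^{j+1}\rfloor+1$. If $r<r_0$, go to the final stage. Otherwise put
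$$q=\delta\min(1,r\theta)\ge\delta r_0\theta,\qquad n_j=\Big\lceil \frac{C_1rL}{\delta\gamma^2q}\Big\rceil,$$
where $C_1$ is a large constant. Take $n_j$ new samples, project them onto $V_j^\perp$, and run Algorithm 1 in the span of the projections. If this span is zero, accept the whole batch.

Condition on the earlier batches and assume (11). The projections span at most $2r$ dimensions, and projecting does not change $h^Ty_t$. Each of the following four statements fails with probability at most $\varepsilon'$.

(i) *At most $2n_jq/(\delta r_0)$ samples of the batch lie outside $W$.* This is a Chernoff bound. The mean is at most $n_jq/(\delta r_0)$, and this quantity is at least $C_1L$.

(ii) *Every subspace $V\subseteq W$ of codimension at least $r$ in $W$ that is spanned by $V_j$ and samples of the batch misses at least $n_jq/4$ of the batch samples in $W$.* Such a $V$ is determined by at most $2r$ indices, which can be chosen in at most $(n+1)^{2r}$ ways. Condition on the chosen samples. At least $n_j/2$ others remain, and each falls in $W\setminus V$ independently with probability at least $q$. A Chernoff bound gives total failure probability at most $(n+1)^{2r}e^{-n_jq/16}\le\varepsilon'$. This is the usual sample compression argument [26].

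(iii) *The bound (4) holds for the batch, with failure parameter $\varepsilon'$ and with $k$ equal to the number of its samples outside $W$.* This is Theorem 1, applied conditionally on the batch samples.

(iv) *The accepted set $S$ satisfies $\|x_S\|^2\le\mu\|x\|^2/2$.* This follows from (3) and Markov's inequality.

On $\mathcal E$, statement (iv) implies $V_{j+1}\subseteq W$. We have $\rho+3\alpha\le\delta\gamma r_0/32$. By (i) and (iii), the number of rejected batch samples in $W$ is therefore at most
$$
\frac{n_jq}{8}+\frac{CrL}{\delta\gamma^2}<\frac{n_jq}4 .
$$
All the other batch samples in $W$ lie in $V_{j+1}$. By (ii), the codimension of $V_{j+1}$ in $W$ is at most $r-1\le m/2^{j+1}$, so (11) is preserved. If all rounds are completed, as happens when $r_0=1$, the final span is $W$.

*Final stage.* If the rounds stop early, $V_j$ has codimension less than $2r_0$ in $W$. Take two further batches, each of size $n'=\lceil C_1r_0L/(\delta\theta\gamma^2)\rceil$.

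Repeat the argument of (ii) with codimension at least one, $q=\delta\theta$ and at most $2r_0$ indices. Except with probability $\varepsilon'$, it shows that $V_j$ and the first-batch samples in $W$ together span $W$. List all hyperplanes spanned by $V_j$ and at most $2r_0$ samples of the first batch. The list contains $W$ and has at most $(n+1)^{2r_0}$ members.

Return the listed hyperplane $W'$ that maximizes
$$\Phi(W')=\sum_{t:\,y_t\in W'}(p-\gamma/2-b_t),$$
where the sum runs over the second batch. Fix $W'\ne W$. By expansion, at least $n'\delta\theta/2$ samples of this batch lie in exactly one of $W$ and $W'$, except with probability $e^{-n'\delta\theta/8}$. Given the samples, each of these contributes to $\Phi(W)-\Phi(W')$ an independent term with mean at least $\gamma/2$ and range of length one. By Hoeffding's inequality, $\Phi(W)>\Phi(W')$ except with probability $e^{-n'\delta\theta\gamma^2/4}$. For large $C_1$, each of these two probabilities sums to at most $\varepsilon'$ over the list.

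*Totals.* There are at most $6m$ failure events per row, so their total probability is at most $\varepsilon$. Since $r/q\le(r+1/\theta)/\delta$, the batch sizes sum to at most the right side of (10). ∎

**Corollary 2** (Bernoulli–Gaussian Coefficients)**.** *Let the entries of $X_0$ be independent, each standard Gaussian with probability $\theta$ and zero otherwise, where $(\log m)/m\le\theta\le1/2$. Let $\eta<1/2$ and $\gamma=1-2\eta$. In each case below, any invertible $D_0$ is recovered exactly with probability at least $1-2\varepsilon$.*

*1) The entries of the pattern are flipped independently with probability $\eta$, and $n\ge Cm\gamma^{-2}\log(m/(\gamma\varepsilon))$. The running time is polynomial.*

*2) The entries are flipped independently with probabilities at most $\eta$, given by arbitrary fixed functions of their own column of $X_0$. In addition, $\theta\le\gamma/256$ and $n\ge Cm\gamma^{-3}\log(m/(\gamma\varepsilon))$. The running time is $n^{O(1/\gamma)}$.*

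*Proof.* Let $V$ have codimension $r$ in $\{v:v_i=0\}$. Its defining equations within this hyperplane involve at least $r$ coordinates. If $\xi_i=0$ and the support of $\xi$ meets these coordinates, then $\xi\notin V$ almost surely. This event has probability at least
$$(1-\theta)\big(1-(1-\theta)^r\big)\ge\tfrac14\min(1,r\theta),$$
so we may take $\delta=1/4$.

With probability at least $1-\varepsilon$, all nonzero entries exceed $\varepsilon/(2mn)$ in magnitude and $\|X_0\|_F^2\le2mn/\varepsilon$. Apply Theorem 3 with $\mu=(\varepsilon/(2mn))^3$. Here $r_0=1$ in the first case and $r_0\le256/\gamma$ in the second. ∎

## 5. INEXACT DICTIONARY RECOVERY

### 5.1. Noisy Samples

Now let $Y=D_0X_0+E$ have rank $m$, where $E$ is arbitrary. Let $h^T$ be a row of $D_0^{-1}$, and let $Z$ be the zero set of the corresponding row of $X_0$. Assume the relative noise bound
$$
\frac{h^TG_Zh}{h^TGh}=\frac{\|E_Z^Th\|^2}{\|Y^Th\|^2}\le\nu,\qquad 0<\nu<1 .
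$$
This ratio includes any amplification of the noise by $D_0^{-1}$. With the true pattern, Lemma 1 bounds the squared sine of the error by $\nu/\sigma(Z)$.

**Theorem 4** (Stable Recovery)**.** *Suppose that the flags follow the $(p,\gamma,\rho)$ model. Let $\Delta$ be the right side of (4), and assume that $\sigma(Z')\ge\mu>0$ for every $Z'\subseteq Z$ with $|Z\setminus Z'|\le\Delta$. Run Algorithm 1, and let $\hat h$ minimize $v^TG_Sv$ subject to $v^TGv=1$. Then*
$$
\mathbb E\sin^2\angle\big(Y^T\hat h,\,Y^Th\big)\le\frac{K\nu+\lambda}{\mu}+\varepsilon .
$$

*Proof.* When (4) holds, $\sigma(S)\ge\mu$. Lemma 1 with $T=[n]$ then bounds the squared sine by $h^TG_Sh/(\mu\,h^TGh)$. By (3), this nonnegative quantity has expectation at most $(K\nu+\lambda)/\mu$. The event that (4) fails contributes at most $\varepsilon$. ∎

**Remark 2.** Suppose that $\rho=0$ and that $\sigma(Z')\ge\mu$ survives any $\delta n$ deletions. Take $\alpha=\delta\gamma/12$ and $\lambda=\varepsilon=\nu$. The expected error is then at most $14\nu/(\delta\mu)$ as soon as
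$$n\ge \frac{Cm}{\delta^2\gamma^2}\log\frac{2}{\delta\gamma\nu}.$$
For fixed $\delta$, $\gamma$ and $\nu$, this sample size is linear in $m$.

### 5.2. A Necessary Bound for Pattern Repair

Return to arbitrary $Y$ and $Z$, and let each flag be wrong independently with probability $(1-\gamma)/2$. Call a possibly randomized rule $(Y,b)\mapsto S$ *$(K,\lambda)$-safe* if it satisfies (3) for every $Y\in\mathbb R^{m\times n}$ of rank $m$ and every $Z$. Define
$$\Delta^*=\inf_{\text{safe rules}}\ \sup_{Y,Z}\ \mathbb E|Z\setminus S|,$$
with no restriction on running time.

**Theorem 5** (Optimality of Pattern Repair)**.** *Let $0<\gamma\le1/2$, $K\ge6$ and $0<\lambda\le1/(36n^2)$, and let $m$ divide $n$. Up to absolute constant factors,*
$$
\Delta^*\asymp\min\Big\{n,\ \frac nK+\frac{\sqrt{nm\log(1/\lambda)}}{\gamma}\Big\}.\tag{12}
$$
*The upper bound is attained by Algorithm 1 or, when the right side is of order $n$, by the rule $S=\emptyset$.*

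*Proof.* Write $\beta=\log(1/\lambda)>3$.

*Upper bound.* Let $K'=\min\{K,\gamma\sqrt{n/(m\beta)}\}$. If $K'<6$, the right side of (12) is at least $n/6$, and $S=\emptyset$ suffices. Otherwise run Algorithm 1 with $\alpha=\gamma/K'$, which is safe by (3). Since $\alpha\ge n^{-1/2}$, we have $\log(1+1/(\alpha\lambda))\le2\beta$. Integrating the tail bound (4) gives
$$
\mathbb E|Z\setminus S|\le\frac{6n}{K'}+\frac{2K'(2m\beta+1)}{\gamma^2}\le\frac{6n}K+\frac{12\sqrt{nm\beta}}\gamma .
$$

*Lower bound.* Let $Y$ consist of $N=n/m$ copies of each standard basis vector. Independently in each of the $m$ groups, put a uniformly random set of $z$ copies into $Z$, where
$$
z=\Big\lfloor\min\Big\{N,\ \max\Big(\frac N{36K},\ \frac1\gamma\sqrt{\frac{N\beta}{12}}\Big)\Big\}\Big\rfloor\ge1 .
$$
Let $Z_a$ and $S_a$ be the parts of $Z$ and $S$ in group $a$. For each fixed $Z$, a safe rule satisfies
$$\mathbb E|S_a|\le K|Z_a|+\lambda N.\tag{13}$$
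We claim that $\mathbb E|S_a\cap Z_a|\le z/2$. By the choice of $z$, one of two cases applies.

Suppose first that $z\le N/(36K)$. Swapping a member of $Z_a$ with a nonmember changes the likelihood of the flags by a factor of at most $((1+\gamma)/(1-\gamma))^2\le9$. The posterior membership probabilities of the $N$ copies are therefore within a factor of $9$ of each other. They sum to $z$, so each is at most $9z/N$. By (13),
$$\mathbb E|S_a\cap Z_a|\le\frac{9z}N(Kz+\lambda N)\le\frac z2 .$$

Suppose next that $z^2\le N\beta/(12\gamma^2)$. Let $\mathbb P_0$ be the law obtained by making $Z_a$ empty and leaving the other groups unchanged. By (13), $\mathbb P_0(S_a\ne\emptyset)\le\lambda N$. The likelihood ratio $\Lambda$ of the flags with respect to $\mathbb P_0$ satisfies
$$
\mathbb E_0\Lambda^2=\mathbb E(1+\chi)^{|Z_a\cap Z_a'|},\qquad\chi=\frac{4\gamma^2}{1-\gamma^2}\le6\gamma^2,
$$
where $Z_a'$ is an independent copy of $Z_a$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable [25, Theorem 4]. Hence
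$$\mathbb E_0\Lambda^2\le(1+\chi z/N)^z\le e^{\beta/2}=\lambda^{-1/2}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(S_a\ne\emptyset)^2\le\lambda^{1/2}N\le1/6$. This proves the claim.

Summing over the groups gives $\mathbb E|Z\setminus S|\ge mz/2$. Some fixed $Z$ attains at least this average, and $mz$ has the order of the right side of (12). ∎

Theorem 5 concerns the repair guarantee (3) for arbitrary data. It does not show that the logarithm in Theorems 2 and 3 is necessary for exact recovery.

## 6. CONCLUSION

Linear least squares dictionary update can be made to tolerate independent pattern errors at any common rate below $1/2$. For complete dictionaries, recovery stays exact with nearly linearly many samples and deterministic coefficients, provided that the zero sets have a constant fraction of redundancy and that the dynamic range or the conditioning is polynomial. The underlying repair step applies to arbitrary data and is optimal in the sense of Theorem 5. The results do not cover over-complete dictionaries or the dependent errors of a deterministic sparse coder. Whether the logarithmic dependence on $\mu$ can be removed at a nearly linear sample size is not settled here.
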